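# A Short Proof of Existence and Weak Convergence for Monotone Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** We give a short, self-contained proof of the weak convergence theorem of Junlouchai and Plubtieng for the resolvent iteration of a generalized mixed equilibrium problem. It requires that the total bifunction be monotone, that a solution exist, that one resolvent be defined on the whole constraint set, and that the squared step sizes have infinite sum. For monotone data on a compact convex set, under convexity, semicontinuity and hemicontinuity assumptions, we also prove that solutions and resolvents exist. This is done by minimizing a sum of squares, with no KKM, fixed point, separation or minimax theorem. Examples show that the original existence statements need additional hypotheses, and that the assumption on the resolvent cannot be omitted.

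**Keywords :** Generalized mixed equilibrium problem; relaxed monotone mapping; resolvent; weak convergence.

**2010 Mathematics Subject Classification :** 47H05; 47J20; 47J25.

## 1 Introduction

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space $E$ with dual $E^*$. A bifunction $F:K\times K\to\mathbb R$ defines the equilibrium problem of finding $x\in K$ with

$$F(x,y)\ge 0\quad\text{for all } y\in K. \tag{1.1}$$

Blum and Oettli [1] studied its solvability, and Combettes and Hirstoaga [2] studied resolvent methods for it in Hilbert spaces. Wang, Marino and Wang [3] added a term that is relaxed monotone in the sense of Fang and Huang [4]. Junlouchai and Plubtieng [5] then considered

$$F(x,y)=g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle+\langle Ax,y-x\rangle, \tag{1.2}$$

where $g,h:K\times K\to\mathbb R$, $T,A:K\to E^*$ and $\eta:K\times K\to E$. We write $S$ for the solution set of (1.1)–(1.2), called $GMEPRM(g,h,T,A)$ in [5].

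The main result of [5], Theorem 4.3, asserts that the resolvent iteration converges weakly to a point of $S$ when $\sum r_n^2=\infty$. It rests on two existence results, Theorems 3.2 and 3.3 there. The proofs use Fan's KKM lemma [6], an equivalence lemma, a closedness lemma and a convergence theorem from [2].

Other routes to existence are known for monotone problems. The KKM principle for convex sets has elementary proofs, due to Granas and Lassonde [7] and, through finite-dimensional separation, to Ben-El-Mechaiekh [8]. Crouzeix [9] gave an elementary proof for finite-dimensional variational inequalities. One can also associate a maximal monotone operator with $F$ [10] and use Minty's theorem [11], which follows from Fenchel duality [12]. The convergence theorem for such operators is due to Brézis and Lions [13]; see Chaipunya and Kohsaka [14] for a recent version in Hadamard spaces under a surjectivity condition.

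In this paper, existence comes from one minimization (Lemma 3.1), which replaces the intersection or duality theorem of these routes together with its proof. The function minimized is adapted from the Lyapunov function that Brown and von Neumann [15] used for symmetric matrix games. The passage from there to a solution is the segment argument of Minty, in the relaxed form of [4]. Convergence comes from one inequality, used three times. The estimates in that part are those of [13], and the last step is Opial's [16]; we claim no novelty for them. By testing each weak cluster point against its own resolvent, a familiar device for monotone operators, we dispense with the closedness lemmas of [2, 5] and with their continuity and convexity assumptions.

Two points about the statements in [5] must be made plainly.

* Theorem 4.3 of [5] treats the resolvents as everywhere defined. This is a hypothesis of Lemma 4.2 there and is asserted in the first line of the proof. With that understanding we prove the theorem in full, under fewer assumptions (Theorem 4.1). Without it the theorem is false (Example 4.3). Corollary 4.2 gives conditions under which it is automatic.
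* Theorems 3.2 and 3.3 of [5] are false as printed. We prove them with $g$ and $h$ satisfying the hypotheses of Theorem 4.3 of [5]. None of the assumptions thus added to Theorem 3.2 can simply be deleted (Example 3.5). We do not treat nonmonotone variants.

## 2 Preliminaries

A bifunction $G$ is *monotone* if $G(x,y)+G(y,x)\le0$ for all $x,y\in K$. We put $a^+=\max\{a,0\}$.

**Definition 2.1.** Let $\alpha:E\to\mathbb R$ satisfy $\alpha(tv)=t^p\alpha(v)$ for all $t>0$ and $v\in E$, where $p>1$. The following conditions are required for all $x,y\in K$, with $x_t=x+t(y-x)$.

1. $T$ is *relaxed $\eta$-$\alpha$ monotone* if $\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)$.
2. $T$ is *$\eta$-hemicontinuous* if $\langle Tx_t,\eta(y,x)\rangle\to\langle Tx,\eta(y,x)\rangle$ as $t\downarrow0$.
3. $A$ is *hemicontinuous* if $t\mapsto\langle Ax_t,v\rangle$ is continuous on $[0,1]$ for each $v\in E$.

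Item 2 is the form used in the proof of [5, Lemma 3.1]. Definition 2.1 of [5] prints $\eta(x,y)$, which is equivalent when $\eta$ is antisymmetric.

Let $H$ be a real Hilbert space. We use three standard facts: closed convex sets are weakly closed, bounded closed convex sets are weakly compact, and bounded sequences have weakly convergent subsequences.

For $K\subset H$, $r>0$ and $z\in H$, the *resolvent* is

$$T_r(z)=\Big\{x\in K: F(x,y)+\tfrac1r\langle y-x,x-z\rangle\ge0\ \text{ for all } y\in K\Big\}.$$

(In [5, (4.1)], $\eta(y,z)$ is a misprint for $\eta(y,x)$, as [5, (4.7)] shows.) For $x\in K$ put

$$Mx=\{u\in H: F(x,y)\ge\langle u,y-x\rangle\ \text{ for all }y\in K\}.$$

Directly from the definitions,

$$x\in T_r(z)\iff \frac{z-x}{r}\in Mx,\qquad\qquad x\in S\iff 0\in Mx. \tag{2.1}$$

If $F$ is monotone, then

$$\langle u-v,x-y\rangle\ge0\quad\text{whenever } u\in Mx,\ v\in My, \tag{2.2}$$

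because $0\ge F(x,y)+F(y,x)\ge\langle u,y-x\rangle+\langle v,x-y\rangle$.

## 3 Existence

We collect the assumptions, with their labels in [5]. Each is required for all points of $K$.

**(H1)** Each $f\in\{g,h\}$ is monotone, $f(x,x)=0$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and
$$\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y).$$
These are (A1)–(A4), (B1)–(B4) and the monotonicity of $h$.

**(H2)** $T$ is $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$ monotone, $\eta(x,x)=0$, the function $\langle Tv,\eta(\cdot,u)\rangle$ is convex and lower semicontinuous, and
$$\limsup_{t\downarrow0}\langle Tu,\eta(v,x+t(z-x))\rangle\le\langle Tu,\eta(v,x)\rangle. \tag{3.1}$$
The last two conditions are the first half of (C2), and (C4).

**(H3)** $A$ is hemicontinuous, and (D3) holds:
$$\langle Tx,\eta(y,x)\rangle+\langle Ty,\eta(x,y)\rangle+\langle Ax,y-x\rangle+\langle Ay,x-y\rangle\le0. \tag{3.2}$$

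**Lemma 3.1.** *Let $K\subset E$ be nonempty, compact and convex. Let $G:K\times K\to\mathbb R$ be monotone, and convex and lower semicontinuous in its second variable. Then there is $x\in K$ with $G(y,x)\le0$ for all $y\in K$.*

*Proof.* The sets $\{x\in K:G(y,x)\le0\}$ are closed, so by compactness it suffices to treat finitely many points $y_1,\dots,y_m$. Let $x$ minimize over $K$ the lower semicontinuous function

$$\Phi=\sum_{i=1}^m\big(G(y_i,\cdot)^+\big)^2,$$

and put $w_i=G(y_i,x)^+$. We must show that $w=0$ in $\mathbb R^m$.

Suppose that $\sigma=\sum_iw_i>0$. Put $\bar y=\sigma^{-1}\sum_jw_jy_j$ and $c_i=G(y_i,\bar y)$. By convexity and monotonicity,

$$w\cdot c\le\sigma^{-1}\sum_{i,j}w_iw_jG(y_i,y_j)\le0.$$

For $0<t<1$, convexity gives $G(y_i,(1-t)x+t\bar y)\le(1-t)w_i+tc_i$. Hence

$$|w|^2\le\Phi\big((1-t)x+t\bar y\big)\le|(1-t)w+tc|^2\le(1-t)^2|w|^2+t^2|c|^2.$$

Thus $(2-t)|w|^2\le t|c|^2$. Letting $t\downarrow0$ gives $w=0$, a contradiction. $\square$

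The regularized problem in [5, Theorem 3.2] contains the term $\langle y-x,x-z\rangle$, which has no meaning in a general space $E$. We allow in its place any bilinear form $(\cdot\,|\,\cdot)$ on $E$ such that $(v|v)\ge0$ and $(\cdot\,|v)\in E^*$ for all $v\in E$.

**Theorem 3.2.** *Let $K\subset E$ be nonempty, compact and convex, and assume* (H1)–(H3). *Then $S$ is nonempty, closed and convex. Moreover, for all $r>0$ and $z\in E$ there is $x\in K$ with*

$$F(x,y)+\tfrac1r(y-x\,|\,x-z)\ge0\quad\text{for all }y\in K.$$

*Proof.* The bifunction $F$ is monotone, vanishes on the diagonal, and is convex and lower semicontinuous in its second variable. By Lemma 3.1, the closed convex set

$$D=\{x\in K:F(y,x)\le0\text{ for all }y\in K\}$$

is nonempty. Monotonicity gives $S\subset D$. We prove the reverse inclusion.

Let $x\in D$ and $y\in K$. Put $x_t=x+t(y-x)$ and $b(u,v)=g(u,v)+h(u,v)+\langle Au,v-u\rangle$. For $0<t<s<1$,

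$$0=F(x_t,x_t)\le\big(1-\tfrac ts\big)F(x_t,x)+\tfrac tsF(x_t,x_s)\le\tfrac tsF(x_t,x_s).$$

So, by relaxed monotonicity,

$$b(x_t,x_s)+\langle Tx_s,\eta(x_s,x_t)\rangle\ge F(x_t,x_s)+\alpha(x_s-x_t)\ge(s-t)^p\alpha(y-x).$$

Let $t\downarrow0$, using (H1), (3.1) and $\langle Ax_t,x_s-x_t\rangle=(s-t)\langle Ax_t,y-x\rangle\to\langle Ax,x_s-x\rangle$. Then apply convexity, with $b(x,x)=0$ and $\eta(x,x)=0$. This gives

$$s^p\alpha(y-x)\le b(x,x_s)+\langle Tx_s,\eta(x_s,x)\rangle\le s\big[b(x,y)+\langle Tx_s,\eta(y,x)\rangle\big].$$

Divide by $s$ and let $s\downarrow0$. Since $p>1$ and $T$ is $\eta$-hemicontinuous, $F(x,y)\ge0$. Hence $S=D$.

For the last assertion, replace $A$ by $x\mapsto Ax+\frac1r(\cdot\,|\,x-z)$. This mapping is hemicontinuous, and the left side of (3.2) changes by $-\frac1r(x-y\,|\,x-y)\le0$. So the first assertion applies to it. $\square$

**Theorem 3.3.** *Let $K\subset H$ be nonempty, bounded, closed and convex, and assume* (H1)–(H3). *Then $S$ is nonempty, closed and convex. For each $r>0$, the resolvent $T_r$ is a single-valued mapping defined on all of $H$, its fixed point set is $S$, and*

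$$\|T_rz-T_rz'\|^2\le\langle T_rz-T_rz',z-z'\rangle\quad\text{for all }z,z'\in H.$$

*Proof.* In the weak topology, $K$ is compact and the convex lower semicontinuous functions in (H1) and (H2) remain lower semicontinuous. Theorem 3.2 therefore gives the assertion about $S$ and shows that $T_r(z)\neq\emptyset$.

If $x\in T_r(z)$ and $x'\in T_r(z')$, then (2.1) and (2.2) give $\|x-x'\|^2\le\langle x-x',z-z'\rangle$. Taking $z=z'$ shows that $T_r$ is single-valued. The fixed points are identified by (2.1). $\square$

The next corollary is the corrected form of [5, Theorems 3.2 and 3.3], with the hypotheses on $T$ and $A$ made there.

**Corollary 3.4.** *Theorems 3.2 and 3.3 remain true if* (H2) *and* (H3) *are replaced by the following conditions: $A$ is monotone and hemicontinuous; $T$ is $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$ monotone; each $\langle Tv,\eta(\cdot,u)\rangle$ is convex and lower semicontinuous; and*

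$$\eta(x,y)+\eta(y,x)=0,\qquad \alpha(x-y)+\alpha(y-x)\ge0\quad\text{for all }x,y\in K.$$

*Proof.* Antisymmetry gives $\eta(x,x)=0$. It also makes $\langle Tu,\eta(v,\cdot)\rangle=-\langle Tu,\eta(\cdot,v)\rangle$ upper semicontinuous, which gives (3.1). Finally,

$$\langle Tx,\eta(y,x)\rangle+\langle Ty,\eta(x,y)\rangle=-\langle Tx-Ty,\eta(x,y)\rangle\le-\alpha(x-y).$$

The left side is symmetric in $x$ and $y$, so it is at most $-\frac12[\alpha(x-y)+\alpha(y-x)]\le0$. With the monotonicity of $A$, this gives (3.2). $\square$

**Example 3.5.** Compared with [5, Theorem 3.2], condition (H1) adds the monotonicity of $g$ and $h$, their $\limsup$ conditions, and the lower semicontinuity of $h(x,\cdot)$. Take $T$, $A$, $\eta$, $\alpha$ and one of $g,h$ to be zero, and call the other bifunction $f$. In each case below $f$ fails just one condition of (H1), and $T_1(0)=\emptyset$.

(a) *The $\limsup$ condition.* Let $K=[-1,1]$ and $f(x,y)=\epsilon(x)(y-x)$, where $\epsilon(x)=1$ for $x\ge0$ and $\epsilon(x)=-1$ for $x<0$. The inequality $(\epsilon(x)+x)(y-x)\ge0$ fails at $y=-\epsilon(x)$. This refutes both Theorem 3.2 and Theorem 3.3 of [5] as printed.

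(b) *Monotonicity.* Let $K$ be the closed unit ball of $\ell^2$, with the weak topology. Let $f(x,y)=-\langle Vx,y-x\rangle$, where $Vx=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ is the classical map of Kakutani type. If $x\in T_1(0)$, the choice $y=Vx$ gives $x=Vx$. This forces both $\|x\|=1$ and $x=0$.

(c) *Lower semicontinuity.* On the same ball let $f(x,y)=\varphi(y-x)$, where $\varphi$ is an unbounded linear functional. Then $f(x,y)+\langle y-x,x\rangle$ is unbounded below in $y\in K$.

## 4 Weak convergence theorem

The following theorem contains [5, Theorem 4.3], read as explained in Section 1. Of the conditions on $g,h,T,A$ listed there, it keeps only the monotonicity of $g$ and $h$ and (D3), which together make $F$ monotone. The set $K$ need not be bounded, and the proof uses nothing from Section 3.

**Theorem 4.1.** *Let $K\subset H$ be nonempty, closed and convex, let $F$ be monotone, and let $S\ne\emptyset$. Suppose that, for some $\rho>0$, $T_\rho(z)\neq\emptyset$ for all $z\in K$. Let*

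$$x_0\in K,\qquad x_{n+1}\in T_{r_n}(x_n),\qquad r_n>0,\qquad\sum_{n}r_n^2=\infty.$$

*Then $(x_n)$ converges weakly to a point of $S$.*

*Proof.* Put $u_n=(x_n-x_{n+1})/r_n$. By (2.1), $u_n\in Mx_{n+1}$.

**Step 1.** *$u_n\to0$.* For $q\in S$ we have $0\in Mq$, so (2.2) gives $\langle u_n,x_{n+1}-q\rangle\ge0$. Hence

$$\|x_n-q\|^2=\|x_{n+1}-q+r_nu_n\|^2\ge\|x_{n+1}-q\|^2+r_n^2\|u_n\|^2. \tag{4.1}$$

Thus $\|x_n-q\|$ converges, $(x_n)$ is bounded, and $\sum r_n^2\|u_n\|^2<\infty$. Again by (2.2),

$$0\le\langle u_n-u_{n+1},x_{n+1}-x_{n+2}\rangle=r_{n+1}\langle u_n-u_{n+1},u_{n+1}\rangle,$$

so $\|u_{n+1}\|\le\|u_n\|$. Since $\sum r_n^2=\infty$, the limit of $\|u_n\|$ is $0$.

**Step 2.** *Every weak sequential cluster point lies in $S$.* Let $x_{n_k+1}\rightharpoonup q$. Then $q\in K$, so we can choose $q'\in T_\rho(q)$. By (2.1) and (2.2),

$$\Big\langle u_{n_k}-\frac{q-q'}{\rho},\ x_{n_k+1}-q'\Big\rangle\ge0.$$

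In the limit, $-\|q-q'\|^2\ge0$. So $q\in T_\rho(q)$, that is, $q\in S$.

**Step 3.** *There is only one such point.* If $q_1$ and $q_2$ are two of them, then

$$2\langle x_n,q_1-q_2\rangle=\|x_n-q_2\|^2-\|x_n-q_1\|^2+\|q_1\|^2-\|q_2\|^2$$

converges, by Step 2 and (4.1). Passing to the two subsequences gives $\langle q_1,q_1-q_2\rangle=\langle q_2,q_1-q_2\rangle$, so $q_1=q_2$. A bounded sequence in $H$ with a single weak sequential cluster point converges weakly to it. $\square$

**Corollary 4.2.** *Let $K\subset H$ be nonempty, bounded, closed and convex, and assume* (H1)–(H3). *Let $x_0\in K$, $r_n>0$ and $\sum r_n^2=\infty$. Then the iteration $x_{n+1}=T_{r_n}x_n$ is well defined and converges weakly to a point of $S$.*

*Proof.* The bifunction $F$ is monotone, and Theorem 3.3 supplies the other hypotheses of Theorem 4.1. $\square$

Taking $h$, $T$, $A$, $\eta$ and $\alpha$ to be zero recovers the theorem of Combettes and Hirstoaga in the form stated in [5, Corollary 4.4].

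**Example 4.3.** The assumption on $T_\rho$ cannot be omitted, even if the whole sequence $(x_n)$ exists. Let $K=[0,1]^2$ and let $g$, $h$, $T$, $\eta$, $\alpha$ be zero. Put

$$A(a,b)=(a,0)\ \text{ for }(a,b)\ne(0,0),\qquad A(0,0)=(0,-1).$$

Then $A$ is monotone, because $\langle A(a,b)-A(0,0),(a,b)\rangle=a^2+b\ge0$ for $(a,b)\neq(0,0)$. Also $(0,1)\in S$, and every condition listed in [5, Theorem 4.3] holds. With $r_n=1$, the points $x_n=(2^{-n},0)$ satisfy $Ax_{n+1}+x_{n+1}-x_n=0$, so $x_{n+1}\in T_1(x_n)$. Their limit $(0,0)$ is not in $S$, since $\langle A(0,0),(0,1)\rangle=-1$.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[3] S. Wang, G. Marino, F. Wang, Strong convergence theorems for a generalized equilibrium problem with a relaxed monotone mapping and a countable family of nonexpansive mappings in a Hilbert space, Fixed Point Theory Appl. 2010, Article ID 230304.

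[4] Y.P. Fang, N.J. Huang, Variational-like inequalities with generalized monotone mappings in Banach spaces, J. Optim. Theory Appl. 118 (2003) 327–338.

[5] P. Junlouchai, S. Plubtieng, Existence and algorithm for generalized mixed equilibrium problem with a relaxed monotone mapping, Thai J. Math. 13 (2015) 545–560.

[6] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[7] A. Granas, M. Lassonde, Some elementary general principles of convex analysis, Topol. Methods Nonlinear Anal. 5 (1995) 23–37.

[8] H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, Missouri J. Math. Sci. 27 (2015) 47–63.

[9] J.-P. Crouzeix, An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case, J. Optim. Theory Appl. (2016), doi:10.1007/s10957-015-0760-6.

[10] K. Aoyama, Y. Kimura, W. Takahashi, Maximal monotone operators and maximal monotone functions for equilibrium problems, J. Convex Anal. 15 (2008) 395–409.

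[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[12] S. Simons, C. Zălinescu, A new proof for Rockafellar's characterization of maximal monotone operators, Proc. Amer. Math. Soc. 132 (2004) 2969–2972.

[13] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[14] P. Chaipunya, F. Kohsaka, The proximal point method and its two variants for monotone vector fields in Hadamard spaces, arXiv:2605.01354 (2026).

[15] G.W. Brown, J. von Neumann, Solutions of games by differential equations, in: Contributions to the Theory of Games I, Ann. of Math. Stud. 24, Princeton University Press, 1950, 73–79.

[16] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.
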